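\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{One Bit per Client: A Short Proof of the Exact Utility
of the Generalized Count Mean Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Differential Privacy (LDP) lets a server estimate item frequencies from reports that clients randomize themselves. The Generalized Count Mean Sketch (GCMS) of Jiang, Zhang, Lu, Du, and Yan is a hash-based protocol for this task, and their main theorem gives the mean and variance of its estimator. We derive both in a few lines, with no auxiliary lemma. Each client adds one bit to the queried count, and the two constants of the theorem are the mean and variance of the hash-dependent probability that a client holding another item sets this bit. The proof also corrects the statement: the printed variance is exact for one hash function and strictly too large for two or more. We obtain the exact variance for all parameters and the exact gap. The same argument proves the printed formula for a variant in which clients report to the rows of the sketch independently.
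\end{abstract}

\section{Introduction}

Under Local Differential Privacy (LDP), data is randomized before it leaves a client's device, so the collecting server need not be trusted. A basic task in this model is frequency estimation. For large domains, deployed systems such as Google's RAPPOR \cite{rappor} and Apple's Count Mean Sketch (CMS) \cite{apple} first hash each item to a small range. Clients share the hash functions, which makes their errors dependent. A utility analysis has to account for this dependence.

Jiang et al.\ \cite{gcms} introduced the Generalized Count Mean Sketch (GCMS), in which the randomization probabilities are tunable. Their main result, Theorem~3 (``Utility of GCMS''), says that the estimator is unbiased and gives its variance in closed form. Their parameter optimization rests on this formula. For $n$ clients and $k$ hash functions, their proof splits the queried count into $nk$ variables, one for each client and row of the sketch. It then uses three lemmas, the last with four cases.

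We observe that the split into rows is unnecessary. A client's whole contribution is a bit, so its variance is determined by its mean. The covariance of two clients' bits equals the covariance of their success probabilities, which are rescaled binomial variables. These two facts give the theorem.

They also show that the statement needs a correction. For $k\ge2$, \emph{the variance identity printed in \cite{gcms} is false}: two of its terms carry an extra factor $1/k$. We prove the corrected identity with no additional hypothesis. It implies that the printed expression is a valid upper bound.

Our contributions are as follows.

1. We give a short, self-contained proof of unbiasedness and of the exact variance, for every dataset and every choice of parameters (Theorem~\ref{thm:main}). Appendix~\ref{app:main} is the entire proof.

2. We determine the gap between the printed and the exact variance (Corollary~\ref{cor:gap}), and give a sampling rule under which the printed formula holds as written (Theorem~\ref{thm:rows}).

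3. We work out the effect on parameter design. The optimal inclusion probability for a target frequency has a closed form that does not involve $k$ (Corollary~\ref{cor:opt}).

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. Client $i\in[n]$ holds a fixed item $d_i\in\mathcal D$, and $f(a)$ is the number of clients holding $a$. The queried item is always denoted by $d$.

\subsection{Privacy Model}

\begin{defi}[$\epsilon$-LDP \cite{klnrs}]
A randomizer $R$ on $\mathcal D$ is $\epsilon$-LDP if
$\Pr[R(a)\in S]\le e^\epsilon\Pr[R(b)\in S]$
for all items $a,b$ and all sets $S$ of outputs.
\end{defi}

\subsection{Pure LDP Protocol}

In a pure protocol \cite{wang}, a report supports the client's own item with probability $p^*$ and any other given item with probability $q^*$. The number of reports supporting $d$ is a sum of $n$ independent bits. After debiasing, its variance is
\begin{equation}\label{eq:pure}
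\frac{f(d)\,p^*(1-p^*)+(n-f(d))\,q^*(1-q^*)}{(p^*-q^*)^2}.
\end{equation}
We use this expression only for comparison.

\section{Related Works}

We review the earlier analyses and the ideas we take from them. Our proofs invoke none of their results.

\subsection{Utility Analyses of Count Mean Sketch}

Apple's report \cite{apple} bounds the variance of CMS under three-wise independent hashing. Jiang et al.\ \cite{gcms} treat general inclusion probabilities by the row-by-row computation described above. Our statements about their paper concern the arXiv version of December 2024.

The closest work is by Pan \cite{pan}, who already sums over clients and uses the fraction of hash functions under which two items collide. For fixed hash functions, Pan computes the mean (Theorem~3.2) and the variance (Lemma~3.1 and Theorem~3.3) of the estimator. A separate result gives the variance of that mean over random hash functions (Theorem~3.10). Our formula is implicit in these results. To extract it, one substitutes the GCMS decoder, averages the conditional variance, which is quadratic in the collision fractions, and applies the law of total variance.

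We keep Pan's collision fractions but need only the conditional mean of one client's bit. The conditional variance and its average, which are the longest steps on that route, are never computed.

\subsection{Sums of Dependent Bits}

Counting one support bit per client is the method of Wang et al.\ \cite{wang}; see also \cite[Section~2.5]{pan26}. There the bits are independent. It is classical that trials sharing a random success probability have covariance equal to the variance of that probability, as in the beta-binomial model \cite{skellam}. Our proof applies this observation to the support bits of GCMS.

\section{Generalized Count Mean Sketch}

\subsection{The GCMS Framework}

We recall the protocol of \cite{gcms}, with $n,k\ge1$ and $m\ge2$.

\textbf{Preparation.} The server draws independent hash functions $\mathcal H=(h_1,\dots,h_k)$ from $\mathcal D$ to $[m]$. We assume the same property that the proof in \cite{gcms} uses:
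\begin{quote}
(H) For each $j$, the events $\{h_j(a)=h_j(d)\}$, $a\ne d$, have probability $1/m$ and are pairwise independent.
\end{quote}
Conditioning on $h_j(d)$ shows that (H) holds for uniform three-wise independent hash functions, and hence for fully random ones.

\textbf{Phase 1: On-device operations.} Using fresh private randomness, client $i$ picks a uniform index $j_i\in[k]$ and computes $r=h_{j_i}(d_i)$. It reports $(\mathbf x_i,j_i)$, where the random set $\mathbf x_i\subseteq[m]$ contains $r$ with probability $p$ and each other given value with probability $q\ne p$.

In GCMS the set has a fixed size $s$, with $1\le s\le m/2$. The value $r$ is included with probability $p\ge1/2$, and the remaining places are filled uniformly from $[m]\setminus\{r\}$. Thus $q=(s-p)/(m-1)$. Our two theorems use only the inclusion probabilities, so they also cover Apple's CMS.

\textbf{Phase 2: Shuffling.} The reports are encrypted and permuted on their way to the server. This has no effect on the counts.

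\textbf{Phase 3: Frequency estimation.} The sketch entry $\mathcal M_j[x]$ counts the reports with index $j$ whose set contains $x$. The server computes $C(d)=\sum_{j=1}^k\mathcal M_j[h_j(d)]$, which is the number of reports $(\mathbf x,j)$ with $h_j(d)\in\mathbf x$. As in \cite{gcms}, put
\[
\alpha_1=q+\frac{p-q}{m},\qquad
\alpha_2=\frac{(p-q)^2}{km}\Big(1-\frac1m\Big).
\]
The estimator is
\begin{equation}\label{eq:est}
\hat f(d)=\frac{C(d)-n\alpha_1}{(p-q)(1-1/m)}
=\frac{C(d)-n\alpha_1}{p-\alpha_1}.
\end{equation}

\subsection{Theoretical Analysis of GCMS}

Means and variances are taken over both the hash functions and the clients' randomness.

\begin{thm}[Exact utility of GCMS]\label{thm:main}
The estimator \eqref{eq:est} satisfies $\E[\hat f(d)]=f(d)$ and
\[
\Var[\hat f(d)]=\frac{\Var[C(d)]}{(p-q)^2(1-1/m)^2},
\]
where
\begin{equation}\label{eq:var}
\begin{aligned}
\Var[C(d)]={}&f(d)\,p(1-p)\\
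&+(n-f(d))\,\alpha_1(1-\alpha_1)\\
&+\alpha_2\sum_{a\ne d}f(a)\big(f(a)-1\big).
\end{aligned}
\end{equation}
\end{thm}

Carrying out the division gives
\begin{equation}\label{eq:split}
\begin{aligned}
&\Var[\hat f(d)]\\
&\quad=\frac{f(d)\,p(1-p)+(n-f(d))\,\alpha_1(1-\alpha_1)}
{(p-\alpha_1)^2}\\
&\qquad+\frac{1}{k(m-1)}\sum_{a\ne d}f(a)\big(f(a)-1\big).
\end{aligned}
\end{equation}
The first term is the variance \eqref{eq:pure} of a pure protocol with parameters $(p,\alpha_1)$. The second is the cost of sharing hash functions, and it does not depend on the randomizer. Letting $m\to\infty$ with $p,q$ fixed recovers \eqref{eq:pure} with parameters $(p,q)$, for every $k$.

We next compare \eqref{eq:var} with the value of $\Var[C(d)]$ printed in \cite[Theorem~3]{gcms}, namely
\begin{align*}
V={}&f(d)\Big(p-\frac{p^2}{k}\Big)
+\alpha_2\sum_{a\ne d}f(a)^2\\
&+(n-f(d))\Big(\alpha_1-\frac{\alpha_1^2}{k}-\alpha_2\Big).
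\end{align*}
Subtracting \eqref{eq:var} and using $\sum_{a\ne d}f(a)=n-f(d)$ gives the following.

\begin{cor}[The printed formula]\label{cor:gap}
The difference $V-\Var[C(d)]$ equals
\begin{equation}\label{eq:gap}
\Big(1-\frac1k\Big)\Big(f(d)\,p^2+(n-f(d))\,\alpha_1^2\Big).
\end{equation}
In GCMS both $p$ and $\alpha_1=s/m$ are positive. Hence $\Var[C(d)]\le V$, with equality if and only if $k=1$.
\end{cor}

\begin{rmk}
The need for a correction can be checked directly. Take $k=2$, $m=4$, $s=1$, $p=1/2$, and a single client, who holds $d$. Then $C(d)$ is a fair bit and has variance $1/4$, whereas $V=3/8$.
\end{rmk}

The expression $V$ is exact if a client's choices of different rows are made independent.

\begin{thm}[Independent rows]\label{thm:rows}
Suppose that each client, instead of picking one index, sends a freshly randomized report for each $j\in[k]$ independently with probability $1/k$. Then $\E[\hat f(d)]=f(d)$ and $\Var[C(d)]=V$.
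\end{thm}

This variant serves only to explain $V$. A client may send several reports, so the privacy guarantee of GCMS does not carry over to it.

\subsection{Optimal CMS for a Target Frequency}

In GCMS, a given set of size $s$ is output with probability $p/\binom{m-1}{s-1}$ if it contains $r$, and with probability $(1-p)/\binom{m-1}{s}$ otherwise. Taking the ratio, as in \cite[Theorem~2]{gcms}, shows that for $p<1$ the protocol is $\epsilon$-LDP with
\begin{equation}\label{eq:eps}
e^\epsilon=\frac{p(m-s)}{(1-p)s}
=\frac{p(1-\alpha_1)}{(1-p)\alpha_1}.
\end{equation}
Jiang et al.\ choose $p$ by a numerical search on an objective derived from $V$, and their optimum depends on $k$. The exact variance can be minimized directly.

\begin{cor}[Optimal inclusion probability]\label{cor:opt}
Fix $\epsilon>0$, $m$, $k$, and the dataset, and let $\lambda=f(d)/n$. Treat $s$ as a real parameter subject to \eqref{eq:eps}. Then \eqref{eq:split} is minimized exactly at
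\[
p=\frac{u_*}{1+u_*},\qquad s=\frac{m\,u_*}{e^\epsilon+u_*},
\]
where
\[
u_*=\sqrt{e^\epsilon\,
\frac{\lambda e^\epsilon+1-\lambda}{\lambda+(1-\lambda)e^\epsilon}}.
\]
\end{cor}

\begin{rmk}
At $\lambda=0$ this gives $p=1/2$, the choice in Optimized Unary Encoding \cite{wang}. At $\lambda=1/2$ it gives Apple's $p=e^{\epsilon/2}/(1+e^{\epsilon/2})$. For $\lambda\le1/2$, the ratio $m/s$ agrees with the optimal hash range, before rounding, that Pan found for randomized response \cite[Theorem~3.6]{pan}.
\end{rmk}

\section{Discussion}

\subsection{Source of the Discrepancy}

Let $Z_j^{(i)}$ be the contribution of client $i$ to $C(d)$ through row $j$. Its mean is $\mu_i/k$, where $\mu_i=p$ if $d_i=d$ and $\mu_i=\alpha_1$ otherwise. Lemma~4(1) of \cite{gcms} says that contributions through different rows are uncorrelated for \emph{distinct} clients, but it is later applied to a single client. A client uses only one row, so $Z_j^{(i)}Z_{j'}^{(i)}=0$ for $j\ne j'$, and the covariance is $-\mu_i^2/k^2$. Summed over clients and the $k(k-1)$ ordered pairs of rows, these omitted terms account for exactly \eqref{eq:gap}.

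\subsection{Remarks on the Hash Functions}

Unbiasedness uses only the collision probability $1/m$. For the variance, (H) cannot be replaced by pairwise independence of the hash values. Let $m\ge3$ be prime, let $\mathcal D=\mathbb F_m$, and take each $h_j$ to be a uniform affine map of $\mathbb F_m$. An item $a\ne d$ collides with $d$ exactly when the slope is zero, so all the variables $P_a$, $a\ne d$, in Appendix~\ref{app:main} coincide. The last term of \eqref{eq:var} then becomes $\alpha_2(n-f(d))(n-f(d)-1)$.

\section{Conclusion}

The GCMS count is a sum of $n$ bits. Two of them are correlated only when their clients hold the same item and that item is not the query. This gives the mean and the exact variance at once. It also shows that the previously stated variance is an upper bound, and leads to a closed form for the optimal parameters.

\begin{thebibliography}{9}

\bibitem{rappor}
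\'U.~Erlingsson, V.~Pihur, and A.~Korolova, ``RAPPOR: Randomized aggregatable privacy-preserving ordinal response,'' in \emph{ACM CCS}, 2014.

\bibitem{apple}
Differential Privacy Team, Apple, ``Learning with privacy at scale,'' 2017.

\bibitem{gcms}
B.~Jiang, W.~Zhang, D.~Lu, J.~Du, and Q.~Yan, ``When focus enhances utility: Target range LDP frequency estimation and unknown item discovery,'' arXiv:2412.17303, December 2024. A later version appeared at NDSS 2026.

\bibitem{klnrs}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?'' in \emph{IEEE FOCS}, 2008.

\bibitem{wang}
T.~Wang, J.~Blocki, N.~Li, and S.~Jha, ``Locally differentially private protocols for frequency estimation,'' in \emph{USENIX Security}, 2017.

\bibitem{pan}
M.~Pan, ``Improving count-mean sketch as the leading locally differentially private frequency estimator for large dictionaries,'' in \emph{IEEE CSF}, 2025. Numbering follows the version of arXiv:2406.03785 titled ``Count-mean sketch as an optimized framework for frequency estimation with local differential privacy.''

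\bibitem{pan26}
M.~Pan, ``Strict optimality of frequency and distribution estimation under local differential privacy,'' arXiv:2603.11523, 2026.

\bibitem{skellam}
J.~G. Skellam, ``A probability distribution derived from the binomial distribution by regarding the probability of success as variable between the sets of trials,'' \emph{J. Roy. Statist. Soc. B}, vol.~10, 1948.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For each item $a$, let $N_a$ be the number of indices $j$ with $h_j(a)=h_j(d)$, and put
\[
P_a=q+(p-q)\frac{N_a}{k}.
\]
Then $P_d=p$. By (H) and the independence of the $h_j$, the $N_a$ with $a\ne d$ are pairwise independent $\Bin(k,1/m)$ variables. The corresponding $P_a$ are therefore pairwise independent, with mean $\alpha_1$ and variance $\alpha_2$.

We have $C(d)=\sum_iX_i$, where $X_i=\mathbf 1\{h_{j_i}(d)\in\mathbf x_i\}$. Given $\mathcal H$, these bits are independent, and $X_i$ has mean $P_{d_i}$: of the $k$ equally likely indices, $N_{d_i}$ give inclusion probability $p$ and the rest give $q$. Averaging over $\mathcal H$, we get $\E[X_i]=\E[P_{d_i}]$ and, for $i\ne l$, $\E[X_iX_l]=\E[P_{d_i}P_{d_l}]$. So $f(d)$ of the bits have mean $p$, the others have mean $\alpha_1$, and for $i\ne l$,
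\[
\Cov(X_i,X_l)=\Cov(P_{d_i},P_{d_l})
=\alpha_2\mathbf 1\{d_i=d_l\ne d\}.
\]

Adding the means gives $\E[C(d)]=n\alpha_1+(p-\alpha_1)f(d)$. Adding the variances and covariances gives \eqref{eq:var}, since a bit with mean $\mu$ has variance $\mu(1-\mu)$, and $f(a)(f(a)-1)$ ordered pairs of distinct clients hold $a$. The claims about $\hat f(d)$ follow from \eqref{eq:est}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rows}}

\begin{proof}
Let $X_i$ be the total contribution of client $i$ to $C(d)$. Given $\mathcal H$, the $X_i$ are still independent with means $P_{d_i}$. Their means $\mu_i\in\{p,\alpha_1\}$ and the covariances between distinct clients are thus the same as in Appendix~\ref{app:main}. In particular, $\hat f(d)$ is unbiased.

Different rows now use independent hash functions and independent coins, so $X_i\sim\Bin(k,\mu_i/k)$. Its variance is $\mu_i-\mu_i^2/k$ instead of $\mu_i-\mu_i^2$. Making this replacement in \eqref{eq:var} gives $V$.
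\end{proof}

\section{Proof of Corollary~\ref{cor:opt}}

\begin{proof}
Only the first term of \eqref{eq:split} depends on $p$ and $s$. Put $t=e^\epsilon$ and $u=p/(1-p)$. By \eqref{eq:eps},
\[
\alpha_1=\frac{u}{t+u},\qquad
p-\alpha_1=\frac{u(t-1)}{(1+u)(t+u)}.
\]
The first term of \eqref{eq:split} is therefore $n/(t-1)^2$ times
\[
\frac{\lambda(t+u)^2+(1-\lambda)\,t\,(1+u)^2}{u}
=2t+Au+\frac Bu,
\]
where $A=\lambda+(1-\lambda)t$ and $B=t(\lambda t+1-\lambda)$. Its unique minimum over $u>0$ is at $\sqrt{B/A}=u_*$. As $\lambda$ goes from $0$ to $1$, $u_*$ increases from $1$ to $t$. Hence the minimizer satisfies $p\ge1/2$ and $s=m\alpha_1\le m/2$.
\end{proof}

\end{document}
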